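\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\orig}[1]{#1\textnormal{-}\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{How Big-$M$ Governs the Strength of Multi-row Aggregation Cuts\\ for Sign-pattern Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{sign-pattern} integer program (IP) has constraints $Ax-By\le b$, with non-negative data and variables and with $A_{ij}\le b_i$. Dey, Iroume and Wang showed that one-row aggregation cuts improve its LP relaxation by a factor of at most 2, while two-row cuts can improve it by an arbitrary factor. Their examples use big-$M$ coefficients. We ask for the largest improvement $g(k,M)$ that $k$-row aggregation cuts can give when $B_{ij}\le Mb_i$. Our first result is that $2(M/4)^{k-1}\le g(k,M)\le 2(M/4+4)^{k-1}$, which gives the exact asymptotics as $M\to\infty$. Our second result treats small $M$, and together they show that $\log g(k,M)=\Theta(\log k+k\log(1+M^2))$ uniformly over $k\ge2$ and $M\ge0$. Therefore the linear bound known for packing IPs persists for $M=O(k^{-1/2})$, whereas every fixed $M>0$ allows a gain exponential in $k$. The same rates of growth in $M$ and exponential rates in $k$ separate aggregated cuts from cuts that use any fixed number of original constraints.
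\end{abstract}

\section{Introduction}

Dey, Iroume and Wang \cite{DIW} introduced \emph{sign-pattern} IPs in order to understand when it pays to aggregate constraints before generating cuts. In these IPs no variable appears with both signs, so aggregation cannot cancel a variable. A \emph{$k$-row aggregation cut} is an inequality valid for the non-negative integer solutions of $k$ non-negative combinations of the constraints, and all such cuts together define the \emph{$k$-aggregation closure}. For packing IPs, Bodur et al.\ \cite{BDDMP} proved that the LP relaxation is within a factor $k+1$ of this closure. It is shown in \cite{DIW} that the factor 2 for $k=1$ survives the addition of negative columns, but that for $k=2$ no finite factor does. See \cite{DM} for a survey, and \cite{DGLZ,PPP} for later results on the polyhedrality of these closures in the packing and covering cases.

One can view a negative column as extra capacity that is bought in whole units. In both counterexamples of \cite{DIW}, a single unit is arbitrarily large compared with the right-hand side. This suggests a quantitative question. Suppose that one unit adds at most $M$ times the right-hand side to each constraint. How much can $k$-row cuts gain over the LP relaxation?

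Denote the worst-case factor by $g(k,M)$. The results above give $g(k,0)\le k+1$ and $g(1,M)=2$, and the four-constraint example of \cite{DIW} gives $g(2,M)\ge M/4+1$ for even $M$. We know of no earlier upper bound for any $k\ge 2$ and $M>0$. Even finiteness needs an argument, since $M$ restricts neither the dimension nor the denominators of the data. This distinguishes the question from proximity bounds for integer matrices with small entries \cite{EW}, and from denominator-dependent approximation factors for intersection cuts \cite{ABP}.

The answer has two regimes. When $M$ is large, each additional row multiplies the worst-case gain by asymptotically $M/4$. When $M$ is small, it takes on the order of $1/M^2$ additional rows to double the gain, apart from a factor linear in $k$. The square comes from discrepancy theory. In particular, large coefficients are necessary for a fixed number of rows to give a large gain. They are not necessary for multi-row cuts to be exponentially stronger than they can be for packing IPs.

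Our proofs use several known ideas. The reduction to $k$ rows and the rounding of the positive columns follow \cite{BDDMP}. For small $M$ we scale before rounding as in \cite{RT}, select a threshold by averaging in the spirit of \cite{HM}, and round by partial coloring \cite{Spencer,LM}. The matching instances use the classical Hadamard-matrix lower bound for discrepancy (see \cite{AS}).

Section~\ref{sec:def} contains the definitions and the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and statement of results}\label{sec:def}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $B_i$ for row $i$ of a matrix $B$. The integer hull of $P$ is $P^I$. Given a linear objective, $z^{LP}$ and $z^{IP}$ are its suprema over $P$ and $P^I$.

\subsubsection{Sign-pattern IPs}

\begin{definition}
A sign-pattern polyhedron is a set
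\[
P=\{(x,y)\in\R^p_+\times\R^q_+ \mid Ax-By\le b\},
\]
where $A,B\ge0$ and $b>0$ are rational and $A_{ij}\le b_i$ for all $i,j$. It is \emph{$M$-bounded} if $B_{ij}\le Mb_i$ for all $i,j$.
\end{definition}

The definition in \cite{DIW} also allows rows with $b_i=0$, which are implied by non-negativity. Every sign-pattern polyhedron is $M$-bounded for some $M$, and $M=0$ is the packing case.

\subsubsection{Closures}

Let $P$ have $m$ rows. For $\lambda_1,\dots,\lambda_k\in\R^m_+$, let $P(\lambda_1,\dots,\lambda_k)$ consist of the $(x,y)\ge0$ with $\lambda_i^\top(Ax-By)\le\lambda_i^\top b$ for $i\in[k]$, and let $P^I(\lambda_1,\dots,\lambda_k)$ be its integer hull.

\begin{definition}[\cite{BDDMP,DIW}]
The $k$-aggregation closure of $P$ is
\[
\cA_k(P)=\bigcap_{\lambda_1,\dots,\lambda_k\in\R^m_+}P^I(\lambda_1,\dots,\lambda_k).
\]
For $\ell\le m$, the original $\ell$-row closure $\orig{\ell}(P)$ is the intersection of the sets $P^I(\lambda_1,\dots,\lambda_\ell)$ in which the multipliers are distinct unit vectors.
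\end{definition}

\begin{definition}
Let $g(k,M)$ be the infimum of the numbers $\alpha\ge1$ such that $P\subseteq\alpha\cA_k(P)$ for every $M$-bounded $P$, with any number of variables and rows.
\end{definition}

\begin{remark}\label{rem:gap}
The function $g$ is non-decreasing in both arguments. If $P$ has at most $k$ rows, then $\cA_k(P)=P^I$. Hence any $M$-bounded instance with at most $k$ rows and $0<z^{IP}<\infty$ shows that $g(k,M)\ge z^{LP}/z^{IP}$.
\end{remark}

\subsection{Statement of results}

We begin with bounds that are sharp for large $M$.

\begin{theorem}\label{thm:large}
For all $k\ge1$ and $M\ge0$,
\[
2\left(\frac M4\right)^{k-1}\le\; g(k,M)\;\le\; 2\left(\frac M4+4\right)^{k-1}.
\]
\end{theorem}

For $k=1$ this is the factor 2 of \cite{DIW}. For $k=2$ it places $g(2,M)$ between $M/2$ and $M/2+8$.

For small $M$, Theorem~\ref{thm:large} does not tell whether the growth in $k$ is linear, as for packing, or exponential. The next result decides this.

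\begin{theorem}\label{thm:small}
There are absolute constants $C_1,C_2>0$ such that for all $k\ge1$ and $0\le M\le1$,
\[
\max\left\{k+1,\ \tfrac1{64}e^{C_1M^2k}\right\}\le\; g(k,M)\;\le\;4(k+1)\,e^{C_2M^2k}.
\]
\end{theorem}

We have not optimized the constants, and our values for them are far apart. The two theorems give, with absolute implied constants,
\begin{equation}\label{eq:law}
\log g(k,M)=\Theta\big(\log k+k\log(1+M^2)\big)\qquad(k\ge2,\ M\ge0).
\end{equation}
For $M\le1$ this is Theorem~\ref{thm:small}, where the factor $\frac1{64}$ is harmless because $g\ge2$. For $1\le M\le16$ we have $g(k,1)\le g(k,M)\le2\cdot8^{k-1}$. For $M\ge16$ we have $M^{(k-1)/2}\le g(k,M)\le M^{k-1}$. By \eqref{eq:law}, the gain is polynomial in $k$ if and only if $M=O(\sqrt{(\log k)/k})$.

Finally, we compare closures with each other. Since every closure is contained in $P$, the upper bounds above remain true when $P$ is replaced by $\cA_j(P)$ or $\orig{\ell}(P)$. In the other direction we have the following.

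\begin{theorem}\label{thm:closures}
Let $k\ge2$, $M\ge0$ and $\alpha\ge1$.
\begin{enumerate}
\item Let $1\le j<k$. If $\cA_j(P)\subseteq\alpha\cA_k(P)$ for every $M$-bounded $P$, then $\alpha\ge g(k,M)/g(j,M)$. This ratio is $(1+o(1))(M/4)^{k-j}$ as $M\to\infty$.
\item Let $\ell\ge1$ be arbitrary. If $\orig{\ell}(P)\subseteq\alpha\cA_k(P)$ for every $M$-bounded $P$ with at least $\ell$ rows, then $\alpha\ge(M/4)^{k-1}$. If moreover $M\le1$, then $\alpha\ge\frac1{64}e^{C_1M^2k}$.
\end{enumerate}
\end{theorem}

Thus both separations proved in \cite{DIW} for $k=2$ occur at every level $k$. Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering
\caption{Worst-case factor $\alpha$ over $M$-bounded polyhedra, for $k\ge2$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\hline
 & $M=O(k^{-1/2})$ & fixed $M\in(0,1]$, $k\to\infty$ & fixed $k$, $M\to\infty$\\
\hline
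$P\subseteq\alpha\cA_k(P)$ & $\Theta(k)$ & $e^{\Theta(M^2k)}$ & $(2+o(1))(M/4)^{k-1}$\\
$\cA_1(P)\subseteq\alpha\cA_k(P)$ & $\Theta(k)$ & $e^{\Theta(M^2k)}$ & $\Theta((M/4)^{k-1})$\\
$\orig{k}(P)\subseteq\alpha\cA_k(P)$ & $O(k)$ & $e^{\Theta(M^2k)}$ & $\Theta((M/4)^{k-1})$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:large}}

We start with two propositions that serve both upper bounds. Fix $k$ and $M$. A \emph{reduced program} is a problem
\[
\max\{c^\top x-d^\top y\mid Ax-By\le\mathbf 1,\ x\in\R^p_+,\ y\in\R^q_+\}
\]
with at most $k$ rows, $p+q\le k$ and $0<z^{LP}<\infty$, whose data are real numbers satisfying $0\le A_{ij}\le1$, $0\le B_{ij}\le M$ and $c,d\ge0$. Note that $p\ge1$. We let $z^{MIP}$ be the supremum of the objective when only $y$ is required to be integral. We will often use that decreasing $x$ within $\R^p_+$, increasing $y$, and scaling $(x,y)$ by a factor in $[0,1]$ all preserve feasibility.

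\begin{proposition}\label{prop:reduce}
Let $\alpha\ge1$. If $z^{LP}\le\alpha z^{IP}$ for every reduced program, then $g(k,M)\le\alpha$.
\end{proposition}

\begin{proof}
Let $P$ be $M$-bounded, let $0\ne w\in P$, and fix $\lambda_1,\dots,\lambda_k$. Obtain $Q$ from $P(\lambda_1,\dots,\lambda_k)$ by deleting the variables that vanish at $w$. After discarding zero multipliers and scaling, $Q$ has right-hand side $\mathbf 1$ and satisfies the coefficient bounds of a reduced program.

We claim that $z^{LP}\le\alpha z^{IP}$ over $Q$ for every objective $c^\top x-d^\top y$, with arbitrary signs. We may assume $z^{IP}<\infty$ and $z^{LP}>0$. The first assumption forces $d\ge0$. It also gives $z^{LP}<\infty$, because rounding $x$ down and $y$ up changes the objective by a bounded amount. An optimal vertex has at most $k$ non-zero coordinates, and has $x_j=0$ whenever $c_j<0$. Deleting its zero coordinates gives a reduced program with the same $z^{LP}$ and no larger $z^{IP}$. The claim follows.

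By separation, $Q\subseteq\alpha\,\mathrm{cl}(Q^I)$. For $\alpha'>\alpha$, the point $(\alpha/\alpha')w$ is interior to $Q$. So $w/\alpha'$ is interior to $\mathrm{cl}(Q^I)$, and hence belongs to the convex set $Q^I$. As the multipliers were arbitrary, $w\in\alpha'\cA_k(P)$.
\end{proof}

\begin{proposition}\label{prop:drop}
Consider a reduced program and a set $J\subseteq[q]$.
\begin{enumerate}
\item $z^{MIP}\le(p+1)z^{IP}$.
\item Let $(x,y)$ be feasible with value $z$. Set $y_j$ to zero for $j\in J$, and divide the result by $1+M\sum_{j\in J}y_j$. This gives a feasible point of value
\[
\frac{z+\sum_{j\in J}d_jy_j}{1+M\sum_{j\in J}y_j}.
\]
\item If $d_j\ge M\theta$ for all $j\in J$, then some feasible point with $y_j=0$ for all $j\in J$ has value at least $\min\{z^{LP},\theta\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The unit vectors are feasible, so $c_j\le z^{IP}$ for all $j$. Rounding $x$ down therefore loses at most $pz^{IP}$, which proves part 1. For part 2, setting these coordinates to zero raises each left-hand side by at most $M\sum_{j\in J}y_j$. Part 3 is part 2 applied to an optimal solution.
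\end{proof}

We can now prove the upper bound in Theorem~\ref{thm:large}.

\begin{proof}
Let $\gamma=M/4+4$ and $\kappa=\max\{1,M/(\gamma-1)\}$. Then $\kappa\le4$. Also $2\kappa\le\gamma$, since $\gamma(\gamma-1)-2M=M^2/16-M/4+12>0$.

Take a reduced program with $d_1\le\dots\le d_q$, and write $Z=z^{MIP}$. We show that $z^{LP}\le\gamma^qZ$. This suffices by Proposition~\ref{prop:reduce}, since Proposition~\ref{prop:drop}(1) then gives
\[
z^{LP}\le(p+1)\gamma^{k-p}z^{IP}\le2\gamma^{k-1}z^{IP}.
\]

Suppose that $z^{LP}>\gamma^qZ$. Let $V_r$ be the LP value under the restriction $y_{r+1}=\dots=y_q=0$. We prove $V_r\le\gamma^rZ$ by induction on $r$, which is a contradiction at $r=q$. Clearly $V_0\le Z$. Assume that the bound holds for $V_0,\dots,V_{r-1}$.

First, $d_j\le M\gamma^{j-1}Z$ for $j\le r$. Otherwise there is $\theta>\gamma^{j-1}Z$ with $d_j\ge M\theta$, and Proposition~\ref{prop:drop}(3) with $J=\{j,\dots,q\}$ gives $V_{j-1}>\gamma^{j-1}Z$. Consequently
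\[
E:=Z+\sum_{j<r}d_j\le Z+M\,\frac{\gamma^{r-1}-1}{\gamma-1}\,Z\le\kappa\gamma^{r-1}Z.
\]
By rounding up $y_1,\dots,y_{r-1}$, we see that every point of the restricted LP with $y_r$ integral has value at most $E$.

Let $(x,y)$ attain $V_r$, and put $\eta=y_r$. There are two cases.
\begin{itemize}
\item Case $\eta\ge1$. Scaling by $\lfloor\eta\rfloor/\eta\ge\frac12$ makes $y_r$ integral. Thus $V_r\le2E\le\gamma^rZ$.
\item Case $\eta<1$. Raising $y_r$ to 1, or applying Proposition~\ref{prop:drop}(2) with $J=\{r\}$, gives respectively
\[
V_r-(1-\eta)d_r\le E,\qquad V_r+\eta d_r\le(1+M\eta)V_{r-1}.
\]
Adding these with weights $\eta$ and $1-\eta$ eliminates $d_r$:
\[
V_r\le\eta E+(1-\eta)V_{r-1}+M\eta(1-\eta)V_{r-1}\le\Big(4+\frac M4\Big)\gamma^{r-1}Z=\gamma^rZ.\qedhere
\]
\end{itemize}
\end{proof}

For the lower bound we use two families of instances. The first is the packing problem
\[
\max\Big\{\sum_{j\in[k]}x_j\ \Big|\ x_1\le2-\delta,\quad x_i+\delta\sum_{j\ne i}x_j\le1\ \ (2\le i\le k),\quad x\ge0\Big\},
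\]
with rational $0<\delta<1/k$. Its integer points are $0$ and the unit vectors, while $(2-\delta,1-k\delta,\dots,1-k\delta)$ is feasible. Letting $\delta\to0$ gives
\begin{equation}\label{eq:pack}
g(k,M)\ge k+1.
\end{equation}
This settles the cases $k=1$ and $M\le4$. Otherwise, by monotonicity, we may assume that $M>4$ is rational. Put $L=k-1\ge1$, choose a rational $1<\beta<2$, and let $d_r=2\beta(M/4)^r$. With the convention $y_{L+1}=0$, the second family is
\begin{equation}\label{eq:chain}
\begin{aligned}
\max\quad&x-\sum_{s\in[L]}d_sy_s\\
\text{s.t.}\quad&x\le\beta+2d_1y_1,\\
&x\le d_r+\sum_{s<r}d_sy_s+4d_{r+1}y_{r+1}\qquad\forall r\in[L],\\
&x,y\ge0.
\end{aligned}
\end{equation}
It has $k$ rows. It is $M$-bounded because $2d_1=M\beta$, $4d_{r+1}=Md_r$ and $1<\beta<d_1<\dots<d_L$. We now finish the proof of the lower bound.

\begin{proof}
Let $(x,y)$ be feasible with $y$ integral. If $y\ne0$, let $r$ be the largest index with $y_r\ge1$. Row $r$ bounds the objective by $d_r(1-y_r)\le0$. If $y=0$, then $x\le\beta$. Thus $z^{IP}=1$, and the value is at most $\beta$ even when $x$ is continuous.

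Now let $d_sy_s=2^{L-s-1}d_L$ for $s\in[L]$ and $x=2^{L-1}d_L$. Then $x=2d_1y_1$, so the first row holds. Moreover $x-\sum_{s<r}d_sy_s=2^{L-r}d_L$, which equals $4d_{r+1}y_{r+1}$ for $r<L$ and equals $d_L$ for $r=L$. So this point is feasible, and its value is $d_L/2=\beta(M/4)^{k-1}$. Apply Remark~\ref{rem:gap} and let $\beta\to2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:small}}

For $M=0$ the theorem follows from \eqref{eq:pack} and the bound $g(k,0)\le k+1$ of \cite{BDDMP}. So let $0<M\le1$. The upper bound needs the following rounding result, which is derived from the partial coloring lemma in the Appendix.

\begin{proposition}\label{prop:round}
Let $\mu,F>0$, and let $W$ be a real matrix with $|W_{ij}|\le\mu$ and $\sum_{i,j}W_{ij}^2\le F^2$. Every real vector $y$ has a rounding $\hat y$, with $\hat y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$, such that $\|W(\hat y-y)\|_\infty\le256\sqrt{\mu F}$.
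\end{proposition}

To prove the upper bound, we discard the negative columns whose cost exceeds a threshold. We then buy a surplus of each remaining column, larger for cheaper columns. For a well-chosen threshold the surplus costs little and creates enough slack to absorb the rounding error.

\begin{proof}
Fix an absolute constant $R\ge1$ with $256(8R)^{-1/4}\le\frac18$, and let $\Lambda=48RM^2k$. Take a reduced program, with the objective scaled so that $z^{LP}=1$. By Propositions~\ref{prop:reduce} and~\ref{prop:drop}(1), it suffices to show that $z^{MIP}\ge e^{-\Lambda}/4$.

For $j\in[q]$ let $\theta_j=\max\{d_j/M,e^{-\Lambda}\}$. For $\theta>0$ let $I(\theta)=\{j\mid\theta_j\le\theta\}$. Define the surplus $u(\theta)\in\R^q_+$ and the slack it creates by
\[
u_j(\theta)=\begin{cases}RM\sqrt{\theta/\theta_j}&j\in I(\theta),\\0&\text{otherwise,}\end{cases}
\qquad s_i(\theta)=B_iu(\theta).
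\]
Finally, put
\[
f(\theta)=\sum_{j\in I(\theta)}\sqrt{\theta_j/\theta},\qquad h(\theta)=\sum_i\frac{s_i(\theta)}{(1+s_i(\theta))^2}.
\]

\emph{Choice of the threshold.} Direct integration gives $\int_0^\infty f(\theta)\frac{d\theta}\theta=2q\le2k$. To bound the integral of $h$, take a row with $s_i\not\equiv0$, and let $\tau=\inf\{\theta\mid s_i(\theta)\ge1\}\in(0,\infty)$. The function $s_i(\theta)/\sqrt\theta$ is non-decreasing. Hence $s_i(\theta)\le\sqrt{\theta/\tau}$ for $\theta<\tau$, and $s_i(\theta)\ge\sqrt{\theta/\tau}$ for $\theta>\tau$. Since $s/(1+s)^2\le\min\{s,1/s\}$, this row contributes at most
\[
\int_0^\tau\sqrt{\theta/\tau}\,\frac{d\theta}\theta+\int_\tau^\infty\sqrt{\tau/\theta}\,\frac{d\theta}\theta=4.
\]
Thus $\int_0^\infty(f+h)\frac{d\theta}\theta\le6k$, and there is $\theta\in[e^{-\Lambda},1]$ with
\begin{equation}\label{eq:good}
f(\theta)+h(\theta)\le\frac{6k}\Lambda=\frac1{8RM^2}.
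\end{equation}
We fix this $\theta$ and omit it from the notation.

\emph{The fractional point.} Every $j\notin I$ has $d_j>M\theta$. Apply Proposition~\ref{prop:drop}(3) and halve the resulting point. We obtain $(\bar x,\bar y)\ge0$, with $\bar y$ supported on $I$, such that
\[
A\bar x-B\bar y\le\tfrac12\mathbf 1,\qquad c^\top\bar x-d^\top\bar y\ge\theta/2.
\]
By $d_j\le M\theta_j$ and \eqref{eq:good}, the surplus costs $d^\top u\le RM^2\theta f\le\theta/8$.

\emph{Rounding.} Define a matrix $W$ with columns $j\in I$ by
\[
W_{0j}=d_j/\theta,\qquad W_{ij}=B_{ij}/(1+s_i)\quad(i\ge1).
\]
Its entries lie in $[0,M]$. We have $\sum_jW_{0j}^2\le\sum_{j\in I}(\theta_j/\theta)^2\le f$. For $j\in I$ we have $B_{ij}\le M\le u_j$, so $\sum_jW_{ij}^2\le s_i/(1+s_i)^2$ for $i\ge1$. By \eqref{eq:good}, Proposition~\ref{prop:round} applies with $\mu=M$ and $F=(8RM^2)^{-1/2}$. It rounds $\bar y+u$ to an integral $\hat y\ge0$, supported on $I$, with error at most $256(8R)^{-1/4}\le\frac18$ in every row of $W$. Therefore
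\[
A_i\bar x-B_i\hat y\le\frac12-s_i+\frac{1+s_i}8\le1\quad\forall i,
\qquad
c^\top\bar x-d^\top\hat y\ge\frac\theta2-\frac\theta8-\frac\theta8=\frac\theta4.
\]
So $z^{MIP}\ge e^{-\Lambda}/4$, as required.
\end{proof}

For the lower bound, we replace each variable $y_r$ of \eqref{eq:chain} by a block of $\Theta(1/M^2)$ variables. Let $K$ be the power of two with $512/M\le K<1024/M$, and let
\[
N=(64K)^2,\qquad S=N(N+1)/2,\qquad v=(1,2,\dots,N)/S.
\]
For $y\in\R^N$ write $n(y)=\sum_jy_j$, so that $n(v)=1$. Since $N$ is a power of two, there is a matrix $H\in\{\pm1\}^{N\times N}$ with $H^\top H=N\cdot\mathrm{Id}$. Let $\Phi$ consist of the linear forms
\[
\phi(y)=\pm\frac14H_i\big(y-n(y)v\big)+\frac{8K}{N^2}\,n(y),\qquad i\in[N].
\]
Since $|H_iv|\le1$, their coefficients lie in $[-1,1]$. They all satisfy $\phi(v)=8K/N^2$. The next proposition shows that the long thin region which they define around $v$ has integer points only near the origin.

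\begin{proposition}\label{prop:block}
If $y\in\Z^N_+$ and $\phi(y)\le2K$ for all $\phi\in\Phi$, then $n(y)\le N$.
\end{proposition}

\begin{proof}
Assume $y\ne0$, and let $w=y-n(y)v$ and $\sigma=n(y)/S$. The hypothesis says that $\frac14\|Hw\|_\infty+8Kn(y)/N^2\le2K$. Hence $n(y)\le N^2/4$, so $0<\sigma\le\frac12$. Also
\[
\|w\|_2=\|Hw\|_2/\sqrt N\le\|Hw\|_\infty\le8K=\sqrt N/8.
\]
As $y_j=\sigma j+w_j$ is an integer, $|\sin(\pi\sigma j)|\le\pi|w_j|$. Summing a geometric series gives $|\sum_{j\in[N]}\cos(2\pi\sigma j)|\le1/\sin(\pi\sigma)\le1/(2\sigma)$. Therefore
\[
\frac N2-\frac1{4\sigma}\le\sum_{j\in[N]}\sin^2(\pi\sigma j)\le\frac{\pi^2N}{64}\le\frac N4.
\]
Thus $\sigma\le1/N$ and $n(y)\le(N+1)/2$.
\end{proof}

For $L\ge1$, take variables $x\ge0$ and $y^1,\dots,y^L\in\R^N_+$. Put $y^0=y^{L+1}=0$ and $n_r=n(y^r)$, and consider
\begin{equation}\label{eq:blocks}
\begin{aligned}
\max\quad&t:=x-\sum_{s\in[L]}2^sn_s\\
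\text{s.t.}\quad&x\le2^rK+\sum_{s\le r+1}2^sn_s+2^r\Big(\frac KNn_{r+1}-\phi(y^r)\Big)\qquad\forall\,0\le r\le L,\ \forall\phi\in\Phi.
\end{aligned}
\end{equation}
There are at most $2N(L+1)$ rows. In a row with index $r$, the coefficient of each $y$-variable on the right lies in $[0,3\cdot2^r]$, and the constant is $2^rK\ge1$. Since $MK\ge3$, the instance is $M$-bounded. We now prove the lower bound in Theorem~\ref{thm:small}.

\begin{proof}
The rows of \eqref{eq:blocks} can be written as
\begin{equation}\label{eq:rewrite}
t+\sum_{s\ge r+2}2^sn_s+2^r\phi(y^r)\le2^rK\Big(1+\frac{n_{r+1}}N\Big).
\end{equation}
Consider a feasible point with $t\ge0$ and all $y^r$ integral. If $n_{r+1}\le N$, then \eqref{eq:rewrite} gives $\phi(y^r)\le2K$ for all $\phi\in\Phi$, and Proposition~\ref{prop:block} gives $n_r\le N$. Starting from $n_{L+1}=0$, we reach $n_1\le N$. The row $r=0$ then gives $t\le2K$. This holds even when $x$ is continuous.

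Next, let $G=N/16\ge4$, and define a fractional point by $y^r=NG^{L-r}v$ for $r\in[L]$ and $t=2^{L-3}K$. This determines $x\ge0$. For $0\le r\le L$ we have $\phi(y^r)\le\frac K2G^{L-r-1}$, so \eqref{eq:rewrite} holds for $r=L$. For $r<L$, its right-hand side is at least $D:=2^rKG^{L-r-1}$, and the three terms on its left satisfy
\[
t\le\frac D4,\qquad
\sum_{s\ge r+2}2^sn_s\le2^{r+3}NG^{L-r-2}=\frac{128D}K\le\frac D4,\qquad
2^r\phi(y^r)\le\frac D2.
\]
So the point is feasible, and $z^{LP}/z^{IP}\ge2^{L-4}$.

Take $L=\lfloor k/(2N)\rfloor-1$. Since $N<2^{32}/M^2$, we have $L\ge2^{-33}M^2k-2$. By Remark~\ref{rem:gap},
\[
g(k,M)\ge2^{L-4}\ge\tfrac1{64}e^{C_1M^2k},\qquad C_1=2^{-33}\ln2,
\]
where the first inequality is trivial if $L<1$. Together with \eqref{eq:pack}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:closures}}

For the first part, let $\alpha'>g(j,M)$. Then $P\subseteq\alpha'\cA_j(P)\subseteq\alpha'\alpha\cA_k(P)$ for every $M$-bounded $P$. Hence $g(k,M)\le\alpha\,g(j,M)$, and the asymptotic formula follows from Theorem~\ref{thm:large}.

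For the second part, observe that \eqref{eq:chain} and \eqref{eq:blocks} are both $M$-bounded instances of the form
\[
\max\{x-d^\top y\mid x\le b_i+B_iy\ \ \forall i\in[m],\ \ x,y\ge0\},
\]
with $2\le m\le k$ and $b_i\ge1$. In each case we found a feasible point $(x^*,y^*)$ of some value $V>0$, and a bound $Z>0$ on the value of all feasible points with $y$ integral. The ratio $V/Z$ is $(M/4)^{k-1}$ for \eqref{eq:chain} and $2^{L-4}$ for \eqref{eq:blocks}. The claimed bounds are at most 1 when these instances are not defined, except for irrational $M>4$, which follows by approximation from below. So it suffices to show that $\alpha\ge V/Z$. We do this by writing each row as an average of many rows that have few positive columns in common.

\begin{proof}
Choose a rational $0<\delta\le\min\{1,x^*/2\}$ and let $T=\ell\lceil x^*/\delta\rceil$. Define an $M$-bounded polyhedron $P$, with variables $y$ and $x_\omega$ for $\omega\in[T]^m$, by the rows
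\begin{equation}\label{eq:spread}
\frac\delta{T^{m-1}}\sum_{\omega:\ \omega_i=a}x_\omega\le b_i+B_iy\qquad\forall i\in[m],\ \forall a\in[T].
\end{equation}
Let $X=\delta T^{-m}\sum_\omega x_\omega$, and use the objective $X-d^\top y$. Averaging \eqref{eq:spread} over $a$ gives the $m\le k$ rows $X\le b_i+B_iy$. Hence the objective is at most $Z$ on $\cA_k(P)$.

We claim that the point with $y=y^*$ and $x_\omega=x^*/\delta-2$ for all $\omega$ lies in $\orig{\ell}(P)$. Select any $\ell$ rows of \eqref{eq:spread}. Given an integral $y\ge0$, define non-negative integers
\[
x_\omega(y)=\begin{cases}
\lfloor(b_i+B_iy)/\delta\rfloor-1&\text{if $x_\omega$ occurs in exactly one selected row, say $(i,a)$,}\\
\lceil x^*/\delta\rceil&\text{otherwise.}
\end{cases}
\]
In a selected row $(i,a)$, the variables of the first kind contribute at most $b_i+B_iy-\delta$. Two distinct rows share at most $T^{m-2}$ of the variables $x_\omega$, so those of the second kind contribute at most $\delta\ell\lceil x^*/\delta\rceil/T=\delta$. Thus $(x(y),y)$ satisfies all selected rows.

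Write $y^*$ as a convex combination of non-negative integer vectors $y$, and take the same combination of the points $(x(y),y)$. Since $b_i+B_iy^*\ge x^*$, every $x$-coordinate of the result is at least $x^*/\delta-2$. The integer hull of the selected rows is closed under setting an $x$-coordinate to zero, and hence under decreasing it to any non-negative value. This proves the claim.

The claimed point has value $V-2\delta$, so $\alpha Z\ge V-2\delta$. Now let $\delta\to0$.
\end{proof}

\appendix
\section*{Appendix: Proof of Proposition \ref{prop:round}}

We use the following result of Lovett and Meka \cite[Theorem 4]{LM}. We have rescaled the cube to $[0,1]^n$ and sent their approximation parameter to zero, which is allowed by compactness.

\begin{quote}
Let $w_1,\dots,w_m\in\R^n$ and $\xi\in[0,1]^n$, and let $a_1,\dots,a_m\ge0$ satisfy $\sum_i\exp(-a_i^2/16)\le n/16$. Then there is $\xi'\in[0,1]^n$, with at least $n/2$ coordinates in $\{0,1\}$, such that $|w_i^\top(\xi'-\xi)|\le a_i\|w_i\|_2$ for all $i$.
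\end{quote}

\begin{proof}
After subtracting $\lfloor y\rfloor$, we may assume that all coordinates of $y$ lie in $[0,1]$. We apply the result above repeatedly to the coordinates that are still fractional.

Suppose that $n\ge1$ such coordinates remain. Let $\sigma_i$ be the Euclidean norm of row $i$ of $W$ restricted to them, and ignore the rows with $\sigma_i=0$. Then $\sum_i\sigma_i^2\le F^2$ and $\sigma_i^2\le n\mu^2$, so $\sum_i\sigma_i^6\le n^2\mu^4F^2$. Put $\rho=n\mu/F$ and
\[
\Delta=16\min\big\{F/\sqrt n,\ (n\mu^4F^2)^{1/6}\big\}=16\sqrt{\mu F}\,\min\{\rho^{-1/2},\rho^{1/6}\},
\]
and take $a_i=\Delta/\sigma_i$. Using $e^{-z}\le\min\{1/z,\,6/z^3\}$ for $z>0$, we get
\[
\sum_i\exp(-a_i^2/16)\le\min\left\{\frac{16F^2}{\Delta^2},\ \frac{6\cdot16^3\,n^2\mu^4F^2}{\Delta^6}\right\}\le\frac n{16}.
\]
So at least half of the remaining coordinates can be made integral while each entry of $Wy$ changes by at most $\Delta$.

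Each step divides $\rho$ by at least two. Summing separately over the steps with $\rho\ge1$ and those with $\rho<1$, the total change in each entry is at most
\[
16\sqrt{\mu F}\left(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/6}}\right)\le256\sqrt{\mu F}.\qedhere
\]
\end{proof}

\end{document}
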